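# Learning to cover: a short proof of the sharp regret formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning-to-cover problem of Jacquillat and Li, a planner opens facilities in $T$ waves and must obtain $m$ successes with probability $1-\delta$. The learnable part of the failure rate decays as the $r$-th inverse power of the number of past attempts. We give a short, elementary proof that the optimal regret is asymptotic to an explicit constant times $m^a$, where $a=1/(1+r+\dots+r^{T-1})$. The proof splits the number of attempts needed into the benchmark's waiting time and an independent count of wasted attempts. One application of the weighted AM–GM inequality then gives the exponent, the constant and the schedule. We also determine exactly for which $\delta$ the formula holds. Parts of the original theorem are false as printed, including its $\Theta(\sqrt m)$ case. We refute those parts and prove the correct statements.

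## 1. Introduction

A planner who must field many working sites rarely knows beforehand which candidates will work. Opening them in waves helps, because each wave supplies data for screening the next. The question is how large each wave should be, and what the initial ignorance costs.

**Example 1 (Trial sites with one pilot).** A sponsor needs $m$ productive sites in two waves. After $n$ attempts, a new site fails with probability $\varepsilon/\sqrt{n+1}$. A pilot of size $y$ leads to about $\varepsilon(y+m/\sqrt y)$ failures. By the AM–GM inequality, the least value of this expression is $3\cdot2^{-2/3}\varepsilon m^{2/3}$.

Jacquillat and Li (2024), henceforth JL, formalized this problem with any finite horizon, a residual error and a chance constraint. Their Theorem 1 gives the regret against a planner who has nothing left to learn. Their proof derives a nonlinear recurrence from the Karush–Kuhn–Tucker conditions and solves it under a power-law ansatz. It then returns to the stochastic problem through conditioning, the inequalities of Hoeffding and Bernstein, and three applications of the Berry–Esseen theorem.

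#### Contributions.

We show that the calculation in Example 1 extends to the whole problem. The proof has three steps.

- *Decoupling.* A schedule with $N$ attempts meets the target exactly when $\tau+W\le N$. Here $\tau$ is the benchmark's waiting time and $W$ is an independent number of wasted attempts.
- *Optimization.* The weighted AM–GM inequality minimizes $\mathbb E W$ to leading order.
- *Comparison.* Since $\tau$ has a monotone hazard rate, adding $W$ moves its upper quantiles by about $\mathbb E W$.

The argument needs no optimality conditions, ansatz or normal approximation. It covers all $r>0$ at once and drops JL's hypothesis $\delta=o(m^{a-1})$.

The printed theorem cannot be proved verbatim, for three reasons established in Section 5. First, it puts no lower bound on $\delta$, and one is needed; ours is necessary and sufficient. Second, its $\Theta(\sqrt m)$ case is false: the $m^a$ formula holds there too. Third, JL's closed-form number of attempts is too large in some regimes and too small in one corner. We prove their guarantees for it outside those regimes. We also show that the same schedule with a recalibrated total is feasible and asymptotically optimal in all regimes.

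## 2. Literature Review

The model, the regret constant and the shape of the schedule are due to JL. We know of no proof of their theorem other than their own.

Our optimization step is closest to work on batched bandits. Perchet et al. (2016) introduced grids that balance regret across batches. Gao et al. (2019) use the recursion (6) below with equal coefficients and $r\in\{1/2,1\}$. Their static lower bounds rest on the same ratios of consecutive grid points. Han et al. (2020) cancel the interior grid points with a weighted geometric mean, as we do in (5). These arguments identify rates. Obtaining the exact constant from weighted AM–GM is the classical method of geometric programming (Duffin et al. 1967).

Our probabilistic tools are also standard. The benchmark is a lot-sizing problem with binomial yield, related to the reject allowance problem (Levitan 1960). Bernoulli thinning and the duality between binomial counts and waiting times are textbook devices. Exponential tail bounds from monotone hazard rates come from reliability theory (Barlow et al. 1963). Our contribution is to combine these tools so that the benchmark's safety stock cancels without being computed.

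## 3. The learning and optimization setting

Fix an integer $T\ge2$, a rate $r>0$, and $\varepsilon,p\in(0,1]$. The target $m$ tends to infinity, and the risk level $\delta\in(0,1/2]$ may depend on $m$. Put
$$q=1-\varepsilon(1-p),\qquad c_0=1/q,\qquad \beta=\varepsilon p/q\in(0,1],\qquad \Lambda=\log(1/\delta).$$

A *schedule* is a vector $(A_1,\dots,A_T)$ of nonnegative integers, chosen in advance. Write $N=\sum_tA_t$ and $u_t=1+A_1+\dots+A_t$, with $u_0=1$. The $A_t$ attempts of period $t$ each succeed with probability
$$q-\varepsilon p\,u_{t-1}^{-r}=q\,(1-\beta u_{t-1}^{-r}),\tag{1}$$
and all attempts are independent. Let $S$ be the total number of successes.

We realize this model as follows. Mark each attempt of period $t$ as *wasted*, independently, with probability $\beta u_{t-1}^{-r}$. Wasted attempts fail. The other attempts read their outcomes, in order, from a separate infinite sequence of independent coins with success probability $q$. Given the marks, they succeed independently with probability $q$, so the outcomes have the law (1).

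Let $W$ be the number of wasted attempts and $\tau$ the index of the $m$-th successful coin. Exactly $N-W$ coins are read, which proves the following.

**Proposition 1 (Decoupling).** *The variables $\tau$ and $W$ are independent, and*
$$\{S\ge m\}=\{\tau+W\le N\}.\tag{2}$$

Let $\mu=\mathbb EW=\beta\sum_tA_tu_{t-1}^{-r}$, so that $\mathbb ES=q(N-\mu)$. Since $W$ is a sum of independent Bernoulli variables, the inequality $1+y\le e^y$ gives
$$\mathbb Ee^{\lambda W}\le \exp\{\mu(e^\lambda-1)\}\qquad(\lambda\in\mathbb R).\tag{3}$$

We also use the inequality of Hoeffding (1963). If $X$ is a sum of $n$ independent Bernoulli variables and $s\ge0$, then $\mathbb P(X\ge\mathbb EX+s)$ and $\mathbb P(X\le\mathbb EX-s)$ are each at most $e^{-2s^2/n}$.

## 4. The Core Model: Sharp Regret

### 4.1. Formulation and benchmark

A schedule is *feasible* if $\mathbb P(S<m)\le\delta$. A sequence of schedules is *asymptotically feasible* if $\mathbb P(S<m)\le\delta+o(1)$.

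Let $G(n)=\mathbb P(\tau>n)$ for $n\in\mathbb Z$. The fully-learned benchmark is
$$\widehat m=\min\{n:\mathbb P(\mathrm{Bin}(n,q)\ge m)\ge1-\delta\}=\min\{n:G(n)\le\delta\}.$$
The *regret* of a schedule is $N-\widehat m$, and $\mathrm{Reg}^*$ is its minimum over feasible schedules. By (2), every feasible schedule has $N\ge\widehat m$.

Define the hazard rate $h$ by $G(n+1)=(1-h(n))G(n)$, with $h(n)=1$ when $G(n)=0$.

**Proposition 2 (Benchmark).** *The function $h$ is nondecreasing. If $p=1$, then $\tau=\widehat m=m$. If $p<1$, then:*

*(a) $h(n)\to0$ whenever $n/m\to c_0$;*

*(b) $\widehat m=c_0m+O(\sqrt{m\Lambda})$ whenever $\Lambda=o(m)$.*

### 4.2. A balanced algorithm and its regret

Define
$$a=\frac1{1+r+\dots+r^{T-1}},\qquad w_t=ar^{T-t},\qquad \kappa=\prod_{t=1}^Tw_t^{-w_t},\qquad R=\beta\kappa(c_0m)^a.\tag{4}$$
Then $\sum_tw_t=1$ and $(1-r)^+<a<1$. Since $w_{t-1}=rw_t$ and $w_T=a$, any positive numbers $y_0=1,y_1,\dots,y_T$ satisfy
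$$\prod_{t=1}^T\left(\frac{y_t}{y_{t-1}^r}\right)^{w_t}=y_T^{\,a}.\tag{5}$$

For $x>0$, set
$$x_0=1,\qquad x_t=w_t\,\kappa x^a\,x_{t-1}^r\quad(t=1,\dots,T).\tag{6}$$
By (5), $x_T=x$. Each $x_t$ with $t\ge1$ is a constant multiple of $x^{a(1+r+\dots+r^{t-1})}$. Hence, for each $b>0$, exactly one $x$ gives $x_1+\dots+x_T=b$. We call $A_t=\lceil x_t\rceil$ the *balanced schedule with budget $b$*.

> **Algorithm 1.** For $b=\widehat m,\widehat m+1,\dots$, form the balanced schedule with budget $b$. Return the first one that is feasible.

Each test is a convolution of $T$ binomial distributions. The search ends because $A_1\ge1$ and $A_T\to\infty$ as $b\to\infty$.

In JL's notation, $a=\alpha_T(1-r)$ and $R=c_0\varepsilon p\,\zeta_Tm^a$. Their algorithm, rounded up to integers, is the balanced schedule with budget
$$b^\dagger=c_0m+R+c_0\Delta,\qquad 
\Delta=\begin{cases}z\sqrt{2R}&\text{if }p=1,\\ \sqrt{\tfrac12c_0m\log(2/\delta)}&\text{if }p<1.\end{cases}\tag{7}$$
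Here $z=-\Phi^{-1}(\delta)$, and $\Phi$ is the standard normal distribution function. Section EC.3 checks these identifications. We call this the *JL schedule* and write $\mathrm{Reg}^\dagger$ for its regret.

JL's theorem assumes $\delta=o(m^{a-1})$ and asserts that this schedule is asymptotically feasible. It also asserts that $\mathrm{Reg}^*$ and $\mathrm{Reg}^\dagger$ equal $R+o(m^a)$ if $p=1$ or $a\ge1/2$, and $\Theta(\sqrt m)$ otherwise. The corrected statement is as follows.

**Theorem 1.** *Assume that*
$$\Lambda=o(m^a)\ \text{ if }p=1,\qquad\qquad \Lambda=o(m)\ \text{ if }p<1.\tag{C}$$

*(i) We have $\mathrm{Reg}^*=R+o(m^a)$. Algorithm 1 returns a feasible schedule whose regret is also $R+o(m^a)$.*

*(ii) Suppose that $\delta\to0$ or $p<1$. Then $\mathrm{Reg}^\dagger=R+O(\Delta)$, which is $R+o(m^a)$ if $p=1$ or $\Lambda=o(m^{2a-1})$. The JL schedule satisfies $\mathbb P(S<m)\le\delta^{1-o(1)}$, and so is asymptotically feasible, provided that*
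$$T\ge3,\quad\text{or}\quad\beta\le w_1,\quad\text{or}\quad m^{2a-1}=o(\Delta).\tag{F}$$

The proof rests on three lemmas. They are proved in EC.1, together with Proposition 2 and part (ii). The first minimizes the expected waste by applying AM–GM to (5).

**Lemma 1 (Deterministic problem).** *Every schedule satisfies $\mu\ge\beta\kappa N^a-T(N+1)^{(1-r)^+}$. The balanced schedule with budget $b$ satisfies $x\le b\le N\le b+T$ and $\mu\le\beta\kappa x^a+T$.*

The other two show that feasibility costs about $\mu$ attempts beyond the benchmark.

**Lemma 2 (Upper bound).** *Under (C), there is a sequence $\eta_m\to0$ such that every schedule with $N\ge\widehat m+(1+\eta_m)\mu+\eta_mm^a$ is feasible.*

**Lemma 3 (Lower bound).** *Every feasible schedule satisfies $N\ge\widehat m+\mu-\sqrt{2\mu\log(4N)}-1$.*

*Proof of Theorem 1(i).* Proposition 2 gives $\widehat m\sim c_0m$. An optimal schedule has $N\ge\widehat m$, so Lemma 1 gives
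$$\mu\ge(1-o(1))\beta\kappa N^a\ge(1-o(1))R.$$
In particular, $\log(4N)=o(\mu)$. Lemma 3 then yields $\mathrm{Reg}^*\ge(1-o(1))R$.

Conversely, fix $\gamma>0$ and take $b=\widehat m+\lceil(1+\gamma)R\rceil\sim c_0m$. By Lemma 1, the balanced schedule with this budget has $\mu\le(1+o(1))R$. By Lemma 2, it is feasible for large $m$. Algorithm 1 therefore has regret at most $(1+\gamma)R+T+1$. Since $\gamma$ is arbitrary, both claims follow. ∎

## 5. Implications for the original statement

This section shows why Theorem 1 must differ from the printed theorem. The proofs are in EC.2, and Theorem 1 does not depend on them. Table 1 summarizes the comparison for polynomially small $\delta$.

**Table 1.** Regret for $\delta=m^{-c}$ with $c>1-a$, so that both JL's hypothesis and (C) hold.

| Regime | Printed value | $\mathrm{Reg}^*$ and Algorithm 1 | $\mathrm{Reg}^\dagger$, $q\ne\frac12$ | $\mathrm{Reg}^\dagger$, $q=\frac12$ |
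|---|---|---|---|---|
| $p=1$ or $a>\frac12$ | $\sim R$ | $\sim R$ | $\sim R$ | $\sim R$ |
| $p<1$, $a=\frac12$ | $\sim R$ | $\sim R$ | $\Theta(\sqrt{m\log m})$ | $\sim R$ |
| $p<1$, $a<\frac12$ | $\Theta(\sqrt m)$ | $\sim R$ | $\Theta(\sqrt{m\log m})$ | $o(\sqrt m)$ |

**The range of risk levels.** JL's hypothesis allows arbitrarily small $\delta$. Imposing (C) loses no case in which the formula is true.

**Proposition 3.** *If $\mathrm{Reg}^*=R+o(m^a)$, then (C) holds.*

**No square-root floor.** Take $p<1$, $a<1/2$ and $\delta=1/m$. Theorem 1 gives $\mathrm{Reg}^*=\Theta(m^a)=o(\sqrt m)$, contrary to the printed claim. The residual error does force a safety stock, but the benchmark carries the same stock.

The discrepancy arises in the proof of JL's Lemma 3. There, the denominator of a negative fraction is replaced by an upper bound, which moves the inequality the wrong way. This inflates the safety stock by a factor $\sqrt2$, and the excess survives the subtraction of $\widehat m$.

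**The cost of the closed-form budget.** A square-root term does appear in the regret of the JL schedule.

**Proposition 4.** *Let $p<1$ and $\Lambda=o(m)$, with $\delta$ bounded away from $1/2$. Then*
$$\mathrm{Reg}^\dagger=R+c_0\,\omega\sqrt m+O(\Lambda),\qquad \omega=\sqrt{\frac{\log(2/\delta)}{2q}}-z\sqrt{1-q}>0.$$
*As $\delta\to0$, we have $\omega=\Theta(\sqrt\Lambda)$ if $q\ne1/2$, and $\omega\to0$ if $q=1/2$.*

For $a<1/2$, the printed rate $\Theta(\sqrt m)$ is thus correct for the JL schedule when $\delta<1/2$ is fixed. When $\delta\to0$ and $q\ne1/2$, the condition $\Lambda=o(m^{2a-1})$ in Theorem 1(ii) is necessary. When $\delta\to0$ and $q=1/2$, the formula $\mathrm{Reg}^\dagger\sim R$ extends to all $a\ge1/2$ and $\Lambda=o(m^a)$.

**Feasibility of the closed-form budget.** Condition (F) cannot be dropped.

**Proposition 5.** *Let $T=2$, $\beta>w_1$, $\delta\to0$ and $\Delta=o(m^{2a-1})$. Then the JL schedule has $\mathbb P(S\ge m)\to0$.*

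An instance within JL's hypotheses is $T=2$, $p=1$, $\varepsilon=1/2$, $r=1/3$ and $\delta=1/m$. Here $a=3/4$, $w_1=1/4$ and $\Delta=\Theta(m^{3/8}\sqrt{\log m})$.

## 6. Conclusion

To leading order, the regret of learning to cover is the least possible expected number of wasted attempts, which AM–GM computes. The residual error changes the constant and leaves the exponent unchanged. The decoupling uses two features of the core model: schedules are fixed in advance, and successes are interchangeable. Adaptive policies and JL's networked model would need further arguments.

---

# Electronic Companion

## EC.1. Proofs from Section 4

### Proof of Proposition 2

If $p=1$, then $q=1$ and $\tau=m$, and $h$ jumps from $0$ to $1$ at $m-1$.

Let $p<1$. Then $\mathbb P(\tau=j)=\binom{j-1}{m-1}q^m(1-q)^{j-m}$ for $j\ge m$. So $h(n)=0$ for $n<m-1$, and otherwise
$$\frac1{h(n)}=\sum_{k\ge0}\frac{\mathbb P(\tau=n+1+k)}{\mathbb P(\tau=n+1)}=\sum_{k\ge0}\ \prod_{j=n+1}^{n+k}\frac{(1-q)j}{j-m+1}.$$
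Each factor is nonincreasing in $j$, so $h$ is nondecreasing. If $n/m\to c_0$, then each fixed term of the series tends to $1$. The sum therefore tends to infinity, which proves (a).

For (b), let $s=2\sqrt{c_0m\Lambda}=o(m)$. For $n\le2c_0m$, Hoeffding's bound $e^{-2s^2/n}$ is at most $\delta^4$. For large $m$, it follows that $G(\lceil c_0(m+s)\rceil)\le\delta^4\le\delta$ and $G(\lfloor c_0(m-s)\rfloor)\ge1-\delta^4>\delta$. ∎

### Proof of Lemma 1

Put $v_t=u_t/u_{t-1}^r$. By weighted AM–GM and (5),
$$\sum_tv_t=\sum_tw_t\frac{v_t}{w_t}\ge\prod_t\left(\frac{v_t}{w_t}\right)^{w_t}=\kappa u_T^a\ge\kappa N^a.$$
Since $A_t=u_t-u_{t-1}$, we have $\mu=\beta\sum_t(v_t-u_{t-1}^{1-r})$. The first claim follows from $\beta\le1$ and $u_{t-1}^{1-r}\le(N+1)^{(1-r)^+}$.

For the balanced schedule, $x\le b\le N\le b+T$ by construction. Also $u_{t-1}\ge\max\{1,x_{t-1}\}$, so
$$A_tu_{t-1}^{-r}\le x_tx_{t-1}^{-r}+1=w_t\kappa x^a+1.$$
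Sum over $t$ and multiply by $\beta\le1$. ∎

### Proof of Lemma 2

We first find $\lambda>0$ and $d\ge0$, with $\lambda\to0$ and $d=o(m^a)$, such that
$$G(\widehat m+j)\le\delta e^{-\lambda(j-d)}\qquad\text{for all }j\in\mathbb Z.\tag{8}$$

- If $p=1$, take $\lambda=\sqrt{\Lambda/m^a}$ and $d=\sqrt{\Lambda m^a}$. Then (8) reads $\mathbf 1\{j<0\}\le e^{-\lambda j}$, which is true.
- If $p<1$, take $e^{-\lambda}=1-h(\widehat m)$ and $d=0$. Then $\lambda>0$ because $\widehat m\ge m$, and $\lambda\to0$ by Proposition 2. Since $h$ is nondecreasing, $\log G$ is concave on $\mathbb Z$. It thus lies below the line through its values at $\widehat m$ and $\widehat m+1$. With $G(\widehat m)\le\delta$, this gives (8).

By (2), (8) and (3), every schedule satisfies
$$\mathbb P(S<m)=\mathbb E\,G(N-W)\le\delta\exp\{\mu(e^\lambda-1)-\lambda(N-\widehat m-d)\}.$$
This is at most $\delta$ once $N\ge\widehat m+d+\mu(e^\lambda-1)/\lambda$. Take $\eta_m=\max\{d/m^a,\ (e^\lambda-1)/\lambda-1\}$. ∎

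### Proof of Lemma 3

Let $s=\sqrt{2\mu\log(4N)}$, $k=\lceil\mu-s\rceil$ and $n=N-k$. It suffices to show that $\widehat m\le n+1$. Since $\widehat m\le N$, we may assume $k\ge1$.

Apply Markov's inequality and (3) with $\lambda=-s/\mu$, using $e^{-y}\le1-y+y^2/2$ for $y\ge0$. This gives $\mathbb P(W<k)\le e^{-s^2/(2\mu)}=1/(4N)$. By feasibility and Proposition 1,
$$\delta\ge\mathbb P(\tau>n)\,\mathbb P(W\ge k)\ge G(n)\left(1-\frac1{4N}\right).$$
As $\delta\le1/2$, this forces $G(n)\le2/3$. Since $h$ is nondecreasing,
$$\frac13\le\mathbb P(\tau\le n)=\sum_{j=0}^{n-1}h(j)G(j)\le Nh(n).$$
Hence $G(n+1)\le G(n)\left(1-\frac1{3N}\right)\le\delta$, that is, $\widehat m\le n+1$. ∎

### Proof of Theorem 1(ii)

If $p<1$, then $\Delta=\Theta(\sqrt{m\Lambda})=o(m)$. If $p=1$, then $z^2\sim2\Lambda$, so $\Delta=\Theta(\sqrt{m^a\Lambda})=o(m^a)$. In both cases, $\Delta\to\infty$ and $N=b^\dagger+O(1)\sim c_0m$. Proposition 2 gives $\widehat m=c_0m+O(\Delta)$, and the regret claims follow from (7).

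For feasibility, Lemma 1 and the concavity of $y\mapsto y^a$ give
$$\mu\le R+\beta\kappa m^{a-1}(x-c_0m)^++T.$$
Therefore
$$\mathbb ES=q(N-\mu)\ge m+\Delta-O\big(1+m^{a-1}(x-c_0m)^+\big).\tag{9}$$

We claim that the error term is $o(\Delta)$. We may assume $x>c_0m$. The budget gives $x-c_0m\le c_0\Delta+R-x_{T-1}$, which proves the claim if $m^{2a-1}=o(\Delta)$. It also proves the claim if $x_{T-1}\ge R$, and this holds for large $m$ in the other two cases of (F):

- If $T\ge3$, then $x_{T-1}$ is a constant multiple of a power of $x$ with exponent greater than $a$.
- If $T=2$ and $\beta\le w_1$, then $x_1=w_1\kappa x^a\ge R$.

Thus $\mathbb ES\ge m+(1-o(1))\Delta$. If $p<1$, Hoeffding's inequality gives
$$\mathbb P(S<m)\le\exp\{-(2-o(1))\Delta^2/(c_0m)\}=(\delta/2)^{1-o(1)}.$$
If $p=1$, then $S=N-W$ and $\mu\le(1+o(1))R$. Markov's inequality and (3), with $\lambda=\Delta/R\to0$, give
$$\mathbb P(S<m)\le\exp\{\mu(e^\lambda-1-\lambda)-(1-o(1))\lambda\Delta\}\le e^{-(1-o(1))\Delta^2/(2R)}=\delta^{2-o(1)}.\qquad∎$$

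## EC.2. Proofs from Section 5

### Proof of Proposition 3

Lemmas 1 and 3 do not use (C). For an optimal schedule, they give
$$\mathrm{Reg}^*\ge(1-o(1))\mu\ge(1-o(1))\beta\kappa N^a.$$
The law of large numbers and $\delta\le1/2$ give $N\ge\widehat m\ge(1-o(1))c_0m$. So $\mathrm{Reg}^*\sim R$ forces $N\sim\widehat m\sim c_0m$ and $\mu\sim R$.

*Case 1: $p<1$.* By Proposition 2(a) and the monotonicity of $h$,
$$\delta\ge G(\widehat m)\ge(1-h(\widehat m))^{\widehat m}=e^{-o(m)}.$$

*Case 2: $p=1$.* The numbers $v_t=u_t/u_{t-1}^r$ sum to $\mu/\beta+o(m^a)=O(m^a)$. By (5), their weighted geometric mean is at least $m^a$, so each is $\Theta(m^a)$. The last period's waste $W_T$ is therefore binomial with probability $\theta=\beta v_T/u_T\to0$ and mean $\mu_T=\beta(v_T-u_{T-1}^{1-r})=\Theta(m^a)$.

By Chebyshev's inequality, the independent remainder $W-W_T$ is at least $\mu-\mu_T-\sqrt{2\mu}$ with probability at least $1/2$. Since $N-m=\mu+o(m^a)$, some integer $k=\mu_T+o(m^a)$ satisfies
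$$\delta\ge\mathbb P(W>N-m)\ge\tfrac12\,\mathbb P(W_T=k).$$
A mode of $W_T$ lies within $1$ of $\mu_T$ and has probability at least $1/(N+1)$. Between that mode and $k$ there are $o(m^a)$ steps. Along them, the ratio of consecutive probabilities, $(A_T-j)\theta/((j+1)(1-\theta))$, tends to $1$ uniformly. Hence $\delta\ge e^{-o(m^a)}$. ∎

### Proof of Proposition 4

We use Cramér's moderate deviation theorem (Petrov 1975, Chapter VIII). Let $X$ be a sum of $m$ independent copies of a variable with variance $\sigma^2>0$ and a moment generating function finite near zero. For $0\le y=o(\sqrt m)$, the theorem gives
$$\log\mathbb P(X>\mathbb EX+y\sigma\sqrt m)=\log\Phi(-y)+O\big((1+y^3)/\sqrt m\big).$$

The variable $\tau$ is such a sum, with geometric terms of mean $c_0$ and standard deviation $\sigma=c_0\sqrt{1-q}$. Here $z$ is bounded away from zero, and $z^2\le2\Lambda=o(m)$. The derivative of $-\log\Phi(-y)$ is at least $y$. So, for a large constant $C$, the tail probabilities at $y=z\pm C(1+z^2)/\sqrt m$ lie on opposite sides of $\delta$. Thus
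$$\widehat m=c_0m+c_0z\sqrt{(1-q)m}+O(\Lambda).$$
Subtracting this from (7) gives the formula.

Positivity of $\omega$ follows from $z^2\le2\Lambda$ and $4q(1-q)\le1$. As $\delta\to0$, the Gaussian tail estimate gives $z=\sqrt{2\Lambda}+o(1)$. Hence
$$\omega=\Big(1-2\sqrt{q(1-q)}\Big)\sqrt{\Lambda/(2q)}+o(1),$$
and the first factor vanishes exactly when $q=1/2$. ∎

### Proof of Proposition 5

The budget equation is $x+w_1\kappa x^a=b^\dagger$. It gives $x\sim c_0m$ and
$$x-c_0m=(\beta-w_1+o(1))\,\kappa(c_0m)^a.$$
So $x^a-(c_0m)^a$ is positive and of order $m^{2a-1}$.

Since $a(1+r)=1$, we have $x/x_1^{1+r}=O(1)$. Rounding therefore changes the expected waste by $O(1)$:
$$\mu=\beta\big(A_1+A_2(A_1+1)^{-r}\big)=\beta\kappa x^a+O(1).$$
Consequently,
$$\mathbb ES=m+\Delta-\varepsilon p\kappa\big(x^a-(c_0m)^a\big)+O(1)=m-\Theta(m^{2a-1}).$$
The variance of $S$ is at most $N$, and at most $\mu$ if $p=1$. In both cases it is $O(\Delta^2)=o(m^{2(2a-1)})$. Chebyshev's inequality gives $\mathbb P(S\ge m)\to0$. ∎

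## EC.3. Correspondence with the original notation

For $r\ne1$, JL set $\alpha_T=1/(1-r^T)$, so that $\alpha_T(1-r)=a$. Their constant and their schedule are
$$\zeta_T=\frac{r^{-T}-1}{1-r}\,r^{T\alpha_T-r/(1-r)}\,c_0^a,\qquad A_t^\dagger=g_t\,(c_0\ell)^{e_t},$$
where $e_t=\alpha_T(1-r^t)$ and $g_t=r^{-(t-Te_t)/(1-r)}$. They choose $\ell$ so that $\sum_tA_t^\dagger=c_0(m+\varepsilon p\zeta_Tm^a+\Delta)$.

Direct substitution gives $e_0=0$, $e_t-re_{t-1}=a$, $g_0=g_T=1$ and
$$g_t/g_{t-1}^r=r^{-t+T\alpha_T-r/(1-r)}=w_t\,\zeta_Tc_0^{-a}.$$
Applying (5) to $(g_t)$ yields $\zeta_T=\kappa c_0^a$. Hence $c_0\varepsilon p\zeta_Tm^a=R$, and $(A_t^\dagger)$ satisfies (6) with $x=c_0\ell$ and total $b^\dagger$. At $r=1$, formula (4) gives $a=1/T$ and $\kappa=T$, the limiting values.
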